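# Targeted Maximum Likelihood Learning with Restarts: Global Convergence at a Near-Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted maximum likelihood estimation (TMLE) updates an initial estimate until an influence-function equation is solved. Its known fast guarantees need a special target or an initial estimate close to the truth. We show that a restart rule removes both requirements. Whenever an update fails to halve the residual, the influence function or its latest change identifies a direction that improves the initial estimate by a fixed amount. This can happen only a bounded number of times.

We assume densities bounded above and below, and a smooth, uniformly non-degenerate influence function. From any sample-split initial estimate within the density bounds, and except with exponentially small probability, restarted TMLE converges to an exact root. It reaches tolerance $\delta$ in $O((1+\kappa^2R^2)\log(\kappa/\delta))$ iterations, where $\kappa$ is a condition number and $R$ is the initial error. Under the same assumptions, standard TMLE can need order $\delta^{-2}$ iterations, with any fixed damping factor. We also show that order $\kappa^2R^2$ iterations are necessary for every method that changes the fit only where a computed influence function is nonzero. In this class, our bound is optimal up to its logarithm.

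## 1 Introduction

Plug-in estimators built on machine-learning fits are usually too biased for inference. TMLE [1, 2] removes the leading bias by repeatedly maximizing the likelihood along a submodel whose score is the *influence function* (IF). The IF changes with each update, so the procedure has to be iterated. Statistical analyses commonly assume that the iteration succeeds [1, 3].

Fast guarantees exist in two situations. Some targets are solved in one or two updates [2, 4]. For others, the initial estimate must already be accurate. One update suffices when its error is $o(n^{-1/4})$ [5]. Liu, Lopatto and Malenica [6] prove that the universal least favorable path of [7] reaches a root for weighted average treatment effects, provided the initial estimate is close to the truth. Such local results do not cover an inconsistent nuisance estimate, which is the case that double robustness is meant for.

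Li and Gan [8] posed the global problem by treating TMLE as an optimization algorithm. They showed that the squared step sizes are summable, identified *overshooting*, and asked for improved algorithms and for a treatment of inexact updates. Square summability gives tolerance $\delta$ within $O(\delta^{-2})$ updates. It does not imply convergence of the iterates, and the step from one to the other in [8, Eq. (C.21)] applies Cauchy–Schwarz with the infinite factor $(\sum_k1)^{1/2}$. We do not use that step. To our knowledge, no targeting procedure was known to converge geometrically from an arbitrary start for a general class of nonlinear targets.

**Our contributions.** We work with bounded densities and a smooth, uniformly non-degenerate IF.

- **Global linear convergence.** We give a restart rule that needs no derivative of the IF and no smoothness constant, and that tolerates inexact updates. It solves any finite number of IF equations in $O((1+\kappa^2R^2)\log(\kappa/\delta))$ iterations (Theorem 1). The guarantee is deterministic for discrete data whose empirical frequencies obey the density bounds. For general i.i.d. data it holds with probability $1-Ce^{-cn}$, from any sample-split initial estimate within the bounds (Theorem 2).
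- **Statistical safety.** With a separate, exactly fitted fluctuation for each nuisance, every nuisance keeps its initial rate up to $\sqrt{\log n/n}$, even when the others are inconsistent (Theorem 3).
- **An exponential separation.** Standard TMLE can need order $\delta^{-2}$ updates, and fixed damping does not help. On one fixed i.i.d. problem it needs at least order $\sqrt n$ updates to meet the usual stopping rule, while restarted TMLE needs $O(\log n)$ (Theorem 4).
- **A lower bound.** Every IF-driven method needs order $\kappa^2R^2$ iterations in the worst case (Theorem 5).

**Related ideas.** Running a fast method until it either succeeds or certifies progress of another kind follows Carmon et al. [9]. Differences of successive gradients are the basis of secant methods [10]. Our count of restarts is the potential argument of boosting and multicalibration [11], and our lower bound adapts the zero-chain functions of [12]. The new ingredient is Lemma 2: a stalled TMLE update exposes a misfit whose size does not shrink with the residual.

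## 2 Preliminaries on Plug-in Estimation

**Notation.** We observe $O_1,\dots,O_n$, with empirical measure $\mathbb P_n$. Each observation contains baseline covariates $X$, possibly constant. The nuisance is a tuple $p=(p_1,\dots,p_J)$. Its *factor* $p_j(z\mid w)$ is a conditional density of a component $Z_j$ given a subvector $W_j$ that contains $X$, with respect to a probability measure $\nu_j$. The truth is $p_0$ and the initial estimate is $\hat p$. Taking $J=1$ and $W_1$ constant gives the density setting of [8].

For a fixed $M\ge2$, let
$$\mathcal K=\{p:\ 2/M\le p_j\le M/2\ \ \forall j\},\qquad \mathcal M=\{p:\ 1/M\le p_j\le M\ \ \forall j\}.$$
The set $\mathcal K$ expresses known positivity bounds, and $\mathcal M$ leaves room for fluctuations. For tuples of bounded functions $f_j(w,z)$, put
$$\langle f,g\rangle=\frac1{nJ}\sum_{i,j}\int (f_jg_j)(W_{ij},z)\,d\nu_j(z),\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_\infty=\max_j\sup|f_j|.$$
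Thus $\|f\|\le\|f\|_\infty$. We identify the *component* $f_j$ with the tuple that has zeros in the other positions. A *direction* is a tuple $h$ with $\int h_j(w,z)\,d\nu_j(z)=0$ for all $j,w$. The Euclidean norm is $|\cdot|$.

**Plug-in bias and influence function.** As usual, the law of $X$ is estimated empirically, which solves its part of the IF equation. The remaining part of the IF of the target $\Psi$ has the form
$$D(p)(O)=\sum_j\Big\{H_j(p)(W_j,Z_j)-\int H_j(p)(W_j,z)\,p_j(z\mid W_j)\,d\nu_j(z)\Big\},$$
where $H(p)$ is a vector of $d$ directions. One may split an IF into its factor components and target them separately. In that case $d$ counts the resulting equations.

The *residual* of $p$ in the direction $h$ is
$$r_p(h)=\frac1{nJ}\sum_{i,j}h_j(W_{ij},Z_{ij})-\langle p,h\rangle .$$
It satisfies
$$r_p(h)-r_q(h)=\langle q-p,h\rangle,\qquad |r_p(h)|\le2\|h\|_\infty,\qquad \mathbb P_nD(p)=J\,r_p(H(p)).\tag{1}$$
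Let $V(p)=\{v^\top H(p):v\in\mathbb R^d\}$. We measure plug-in bias by the standardized residual
$$\rho(p)=\max\{r_p(h):\ h\in V(p),\ \|h\|\le1\},$$
and write $v(p)^\top H(p)$ for a maximizer. The estimating equation $\mathbb P_nD(p)=0$ is equivalent to $\rho(p)=0$. The usual stopping rule asks for $\rho(p)$ of order $1/(\sqrt n\log n)$.

## 3 Warm-up: TMLE and Its Restart

**Definition 1 (TMLE Step).** The exponential fluctuation of $p$ along $h$ is
$$p[h]_j=p_je^{h_j}\Big/\int p_je^{h_j}\,d\nu_j .$$
A *TMLE step* from $p$ is any $h\in V(p)$ such that
$$|r_{p[h]}(h')|\le\tfrac18\,\rho(p)\,\|h'\|\qquad\text{for all }h'\in V(p).\tag{2}$$
The step is *exact* if the left side vanishes.

The log-likelihood of $p[h]$, divided by $nJ$, is concave in $h$ and has derivative $r_{p[h]}$. Exact steps are therefore its maximizers over $V(p)$, and *standard TMLE* iterates them. For binary $Z_j$ this is the usual logistic fluctuation. Condition (2) allows the solver to stop at a fixed relative accuracy. We require it to return a step whenever a maximizer exists.

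For a tuple $f$, let $\Pi f\in\mathcal K$ be obtained by projecting each $f_j(w,\cdot)$ in $L^2(\nu_j)$ onto the densities with values in $[2/M,M/2]$. This projection adds a constant and then clips, with the constant chosen so that the result integrates to one.

**Algorithm 1** Restarted TMLE

> **Input:** data, IF map $H$, initial estimate $\hat p\in\mathcal K$, tolerance $\delta\ge0$. Set $q\leftarrow\hat p$.
>
> 1. Start a *run*: $p\leftarrow q$.
> 2. If $\rho(p)\le\delta$, output $p$ and $\Psi(p)$.
> 3. Compute a TMLE step $h$ from $p$, and set $p^+\leftarrow p[h]$.
> 4. If a step was returned, $p^+\in\mathcal M$ and $\rho(p^+)\le\rho(p)/2$, set $p\leftarrow p^+$ and go to 2.
> 5. Otherwise the run *fails*. Let $U$ consist of the $J$ components of $v(q)^\top H(q)$. If a step was returned and $p^+\in\mathcal M$, add to $U$ the components of
> $$\bar w=\frac{w}{\max(1,\|w\|)},\qquad w=\frac{v(p^+)^\top\{H(p^+)-H(p)\}}{\|h\|}.$$
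> 6. *Restart:* select $u\in U$ maximizing $r_q(u)$, set $q\leftarrow\Pi(q+r_q(u)\,u)$, and go to 1.

Each run is ordinary TMLE, and a restart only revises the estimate from which the next run begins. Dividing by $\|h\|$ keeps $w$ at a useful scale even when the stalled step is very small.

## 4 Main Results

The first assumption is a uniform version of the Lipschitz-in-path and non-degeneracy conditions of [8].

**Assumption 1 (Condition Number).** The map $H$ is continuous on $\mathcal M$ in $\|\cdot\|_\infty$. There is $\kappa\ge1$ such that, for all $p\in\mathcal M$, $h\in V(p)$ and $v\in\mathbb R^d$:

(a) $\|h\|_\infty\le\kappa\|h\|$;

(b) if $p[h]\in\mathcal M$, then $\|v^\top\{H(p[h])-H(p)\}\|\le\kappa\,\|h\|\,\|v^\top H(p[h])\|$.

**Assumption 2 (Smooth Sample-Split Problem).** The observations are i.i.d. and $p_0\in\mathcal K$. Both $\hat p\in\mathcal K$ and the map $H$ depend only on $X_1,\dots,X_n$ and on an independent training sample. There are constants $B,\sigma>0$ such that, for every unit vector $v$:

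(a) on $\mathcal M$ with the supremum norm, $v^\top H$ is bounded by $B$, and its Fréchet derivative exists, is bounded by $B$ and is $B$-Lipschitz;

(b) $\|v^\top H(p)\|\ge\sigma$ for all $p\in\mathcal M$.

Since $\|p[h]-p\|_\infty\le2M\|h\|_\infty$ within $\mathcal M$, Assumption 2 implies Assumption 1 with $\kappa=2MB^2/\sigma^2$. Neither assumption requires $\hat p$ to be near $p_0$, or TMLE iterates to stay in $\mathcal M$. Conditions (a) and (b) of Assumption 2 hold in the following examples.

**Example 1 (Weighted Average Treatment Effects).** Let $O=(X,A,Y)$ with binary $A,Y$, and use the factors $A\mid X$ and $Y\mid X,A$ with uniform $\nu_j$. Write $g$ for the propensity score and $\tau$ for the conditional effect. For a positive $C^3$ weight $\lambda$ on $(0,1)$, put $\Omega=\mathbb P_n\lambda(g)$ and $\Psi=\mathbb P_n[\lambda(g)\tau]/\Omega$. This includes the effect on the treated and the overlap effect. By [6, Proposition 2.6],
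$$H_1=\frac{\lambda'(g)}\Omega(\tau-\Psi)\Big(a-\frac12\Big),\qquad H_2=\frac{\lambda(g)}\Omega\Big(\frac ag-\frac{1-a}{1-g}\Big)\Big(y-\frac12\Big).$$
On $\mathcal M$, both have bounded first and second derivatives, and $|H_2|$ is bounded away from zero.

**Example 2 (Integrated Squared Distribution Function).** For a density on $[0,1]$ with distribution function $F_p$, take $\Psi=\int_0^1F_p^2$, the target simulated in [8]. Here $H(p)(z)$ is the centered version of $2\int_z^1F_p$. It is linear in $p$. Its slope in $z$ is at most $-2z/M$, which bounds its norm from below.

**Example 3 (Conditional Covariance).** For binary $A,Y$, use the factors $A\mid X$ and $Y\mid X$, with means $g$ and $m$. The nontrivial part of $E\,\mathrm{Cov}(A,Y\mid X)$ is $\psi_0=E[g_0m_0]$, with plug-in $\Psi=\mathbb P_n[gm]$. Targeting the factors separately gives the two orthogonal directions $(m(a-\frac12),0)$ and $(0,g(y-\frac12))$. Both $g$ and $m$ are at least $1/(2M)$ on $\mathcal M$.

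### 4.1 Global convergence

Put $\gamma=(40JM^2\kappa)^{-1}$. This constant appears only in the analysis.

**Definition 2 (Anchor).** An element $\bar p\in\mathcal K$ is an *anchor* if $r_{\bar p}(u)\le\gamma/4$ for every $u$ selected in line 6.

If the $Z_j$ are discrete and their empirical conditional frequencies define an element of $\mathcal K$, that element is an anchor, because all its residuals vanish. Theorem 2 supplies an anchor for general data.

**Theorem 1 (Global Linear Convergence).** *Let Assumption 1 hold, let $\hat p\in\mathcal K$, and let $\bar p$ be an anchor. Put $R=\|\hat p-\bar p\|$ and $N=\lfloor3200\,J^2M^4\kappa^2R^2\rfloor$.*

*(i) Algorithm 1 restarts at most $N$ times. No restart increases any of the distances $\|q_j-\bar p_j\|$.*

*(ii) For $0<\delta\le1$, it stops after at most*
$$(N+1)\big(1+\lceil\log_2(2\kappa/\delta)\rceil\big)$$
*evaluations of $H$.*

*(iii) For $\delta=0$, the iterates $p^0,p^1,\dots$ of the last run reach or converge to some $p^*\in\mathcal M$ with $\mathbb P_nD(p^*)=0$, and*
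$$\|\log(p^*/p^k)\|_\infty\le16M\kappa^2\,2^{-k}.$$

**Theorem 2 (The Truth Is an Anchor).** *Under Assumption 2, with $\kappa=2MB^2/\sigma^2$, there are $C,c>0$ depending only on $(J,M,d,B,\sigma)$ such that $p_0$ is an anchor with probability at least $1-Ce^{-cn}$. On this event, Theorem 1 holds for every $\delta$ with $R=\|\hat p-p_0\|$.*

No consistency or Donsker condition is placed on $\hat p$. The usual sample-splitting argument [13] handles a fluctuation of fixed dimension. Here the number of fitted coefficients is unbounded, and their geometric decay controls the complexity of the fit.

**Remark 1.** If $\hat p$ is consistent, then $N=0$ with probability tending to one. With exact steps, Algorithm 1 then coincides with standard TMLE, so the usual efficiency theory applies unchanged.

### 4.2 Statistical safety

**Theorem 3 (Each Nuisance Keeps Its Rate).** *Let Assumption 2 hold with constants independent of $n$. Suppose that each of the $d$ directions in $H$ is supported on one factor, that steps are exact, and that $\delta=0$. Then, for every $j$,*
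$$\|p^*_j-p_{0,j}\|\le M\|\hat p_j-p_{0,j}\|+O_P\big(\sqrt{\log n/n}\big).$$

**Corollary 1 (Double Robustness).** *In Example 3, under the conditions of Theorem 3, put $e_j=\|\hat p_j-p_{0,j}\|+\sqrt{\log n/n}$. Then $\Psi(p^*)-\psi_0=O_P(n^{-1/2}+e_1e_2)$.*

In particular, the fully iterated estimator in this example is consistent if either initial regression is.

### 4.3 The cost of overshooting

By *$\omega$-damped TMLE* we mean the iteration $p\leftarrow p[\omega h]$, where $h$ is the exact step and $0<\omega\le1$.

**Theorem 4 (Slow Convergence Without Restarts).** *The following hold for targets that satisfy Assumption 2(a,b) with absolute constants and $M=4$, and for initial estimates in $\mathcal K$.*

*(i) There are a scalar target, a truth in $\mathcal K$ and an initial estimate, all independent of $n$, with the following property. For every $\delta_n=o(n^{-1/2})$ and $\eta>0$, there is $c_\eta>0$ such that, for large $n$, standard TMLE needs at least $c_\eta\sqrt n$ updates to reach $\rho\le\delta_n$, with probability at least $1-\eta$.*

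*(ii) For the same target and a fixed dataset, every small $\delta$ admits an initial estimate from which standard TMLE needs at least $c\,\delta^{-2}$ updates to reach $\rho\le\delta$.*

*(iii) For each $\omega\in(0,1]$ there is a two-dimensional target for which (ii) holds for $\omega$-damped TMLE, with the bound $c\,\omega^{-1}\delta^{-2}$.*

*Here $c>0$ is absolute. In (ii) and (iii) the empirical frequencies lie in $\mathcal K$, so Algorithm 1 needs only $O(\log(1/\delta))$ evaluations.*

In the region visited, the scalar target is the product of two means. Each update overshoots a root and nearly reverses the residual. Part (iii) shows that a fixed step-size reduction cannot remove the slowdown, even if it is tuned to $\kappa$.

### 4.4 Optimality

**Definition 3 (IF-Driven Method).** Let $J=1$. A method evaluates $H$ at points $p^{(0)}=\hat p,\ p^{(1)},\dots$ of $\mathcal M$. It is *IF-driven* if $p^{(k)}(\cdot\mid w)=\hat p(\cdot\mid w)$ at every $w$ where $H(p^{(0)}),\dots,H(p^{(k-1)})$ all vanish.

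Such a method may use the whole dataset, randomization, any loss or step size, and any combination of past IFs. The class contains Algorithm 1, TMLE with the linear and exponential submodels of [8], and Euler discretizations of universal least favorable paths.

**Theorem 5 (Lower Bound).** *There is an absolute constant $C_0$ such that, for all integers $S\ge T\ge2$, there is a problem with a smooth scalar target, $J=1$ and $M=4$ with the following properties. Assumption 1 holds with $\kappa=C_0\sqrt S$. The empirical frequencies form an anchor at distance $R=\frac12\sqrt{T/S}$. Every IF-driven method satisfies*
$$\rho(p^{(k)})\ge\frac1{4\sqrt S}\qquad\text{for all }k\le T-2 .$$

Since $T=4\kappa^2R^2/C_0^2$, the factor $\kappa^2R^2$ in Theorem 1 is unavoidable in this class once $\delta<C_0/(4\kappa)$.

## 5 Proof Overview

*Proof Sketch of Theorem 1.* An exact step solves the equation for the old IF. The new residual is therefore the residual of the *difference* between the new and old IFs. That difference has norm $O(\kappa\rho)$. If the new residual exceeds $\rho/2$, the normalized difference has residual of order at least $1/\kappa$, however small $\rho$ is. Moving along it reduces the squared distance to the anchor by order $1/\kappa^2$. □

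*Proof Sketch of Theorems 2 and 3.* Steps within a run decay geometrically, and only boundedly many runs need to be considered. Everything the algorithm can produce lies in a class with metric entropy $O(\log^2(1/\eta))$. Sampling noise over this class is $O_P(n^{-1/2})$. □

*Proof Sketch of Theorems 4 and 5.* In Theorem 4, the linearized update reflects or rotates the residual without shrinking it. In Theorem 5, each IF evaluation reveals one new stratum, and there is no root until almost all relevant strata have been revealed. □

## 6 Discussions

For bounded, smooth and non-degenerate problems, the targeting equation can be solved from any admissible start in logarithmically many iterations, with the best possible dependence on $\kappa R$ among IF-driven methods. The upper bounds never use that $D$ is a gradient, so additional score equations may be appended whenever the assumptions continue to hold.

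The results have limits. They concern the restarted algorithm with exponential fluctuations, and they do not establish convergence of the unmodified iterates from a distant start. Uniform non-degeneracy excludes targets whose IF vanishes somewhere in $\mathcal M$. The constants in Theorem 2 are not optimized, and a logarithmic gap remains between Theorems 1 and 5. Finally, solving the equation removes only the plug-in bias term. Valid inference still requires a small second-order remainder.

## References

[1] M. J. van der Laan and D. Rubin. Targeted maximum likelihood learning. *International Journal of Biostatistics*, 2(1), 2006.

[2] M. J. van der Laan and S. Rose. *Targeted Learning: Causal Inference for Observational and Experimental Data*. Springer, 2011.

[3] B. Cho, Y. Mukhin, K. Gan, and I. Malenica. Kernel debiased plug-in estimation: Simultaneous, automated debiasing without influence functions for many target parameters. *ICML*, 2024.

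[4] I. Díaz and M. Rosenblum. Targeted maximum likelihood estimation using exponential families. *International Journal of Biostatistics*, 11(2):233–251, 2015.

[5] M. J. van der Laan. A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. *International Journal of Biostatistics*, 13(2), 2017.

[6] Y. Liu, P. Lopatto, and I. Malenica. One-step TMLE for weighted average treatment effects. arXiv:2604.00198, 2026.

[7] M. J. van der Laan and S. Gruber. One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *International Journal of Biostatistics*, 12(1):351–378, 2016.

[8] D. Li and K. Gan. Targeted maximum likelihood learning: An optimization perspective. *NeurIPS*, 2025.

[9] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

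[10] J. E. Dennis and J. J. Moré. Quasi-Newton methods, motivation and theory. *SIAM Review*, 19(1):46–89, 1977.

[11] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[13] W. Zheng and M. J. van der Laan. Cross-validated targeted minimum-loss-based estimation. In [2], 2011.

[14] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

# Appendix

Appendices A through E prove Theorems 1 through 5 in order.

## A Proof of Theorem 1

We use throughout that $\|\log(p[h]/p)\|_\infty\le2\|h\|_\infty$. By (1) and Assumption 1(a), we also have $\rho\le2\kappa$ on $\mathcal M$.

**Lemma 1 (Step Size).** *Let $p\in\mathcal M$ and $\rho=\rho(p)>0$.*

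*(a) A TMLE step $h$ with $p[h]\in\mathcal M$ is nonzero and satisfies*
$$\|h\|\le2M\rho,\qquad\|p[h]-p\|\le2M\rho,\qquad\|\log(p[h]/p)\|_\infty\le4M\kappa\rho .$$

*(b) Suppose that $p[h]\in\mathcal M$ for all $h\in V(p)$ with $\|h\|\le2M\rho$. Then an exact step exists, and every TMLE step lies in this ball.*

*Proof.* For $s,t\in[1/M,M]$, the mean value theorem gives
$$(s-t)(\log s-\log t)\ge M^{-1}\max\{(s-t)^2,(\log s-\log t)^2\}.$$
In each factor, $\log(p[h]/p)$ differs from $h$ by a function of $w$ alone. Hence $\langle p[h]-p,h\rangle=\langle p[h]-p,\log(p[h]/p)\rangle$. Since $h$ is centered, also $\|\log(p[h]/p)\|\ge\|h\|$. Whenever $p[h]\in\mathcal M$, it follows from (1) that
$$r_p(h)-r_{p[h]}(h)\ge M^{-1}\max\{\|h\|^2,\|p[h]-p\|^2\}.\tag{3}$$

(a) The choice $h=0$ violates (2). By (2), the left side of (3) is at most $\frac98\rho\|h\|$. This gives the first bound and then the second. Assumption 1(a) gives the third.

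(b) If $\|h\|=2M\rho$, then (3) gives $r_{p[h]}(h)\le-\rho\|h\|$. By concavity of the log-likelihood, $r_{p[th]}(h)\le-\rho\|h\|$ for all $t\ge1$. So no point on or outside the sphere satisfies (2). The likelihood also decreases along every ray beyond the sphere, so its maximum over the compact ball is a global maximum. □

**Lemma 2 (A Failed Run Certifies Misfit).** *If a run from $q\in\mathcal K$ fails, the selected direction satisfies $\|u\|\le1$ and $r_q(u)\ge\gamma$.*

*Proof.* Every member of $U$ is a component of a direction of norm at most one, so $\|u\|\le1$. Put $\Gamma=J\gamma=(40M^2\kappa)^{-1}$. The residuals of the $J$ components of a direction add up to its residual. It therefore suffices to show that $v(q)^\top H(q)$ or $\bar w$ has residual at least $\Gamma$ at $q$.

If $\rho(q)\ge\Gamma$, the first of these does. Assume from now on that $\rho(q)<\Gamma$.

Let $p^0=q,\dots,p^k=p$ be the accepted iterates, and put $\rho_i=\rho(p^i)$. Acceptance gives $\sum_{i\le k}\rho_i\le2\rho(q)<2\Gamma$. For every $h\in V(p)$ with $\|h\|\le2M\rho_k$, Lemma 1(a) and Assumption 1(a) give
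$$\|\log(p[h]/q)\|_\infty\le4M\kappa\sum_{i\le k}\rho_i\le8M\kappa\Gamma<\log2 .$$
Since $q\in\mathcal K$, all such $p[h]$ lie in $\mathcal M$. By Lemma 1(b), a step $h$ is returned and $p^+\in\mathcal M$. The run must therefore have failed because $\rho(p^+)>\rho_k/2$.

Write $v=v(p^+)$. Assumption 1(b) gives $\|w\|\le\kappa$ and $\|v^\top H(p)\|\le1+\kappa\|h\|\le2$. As $v^\top H(p)\in V(p)$, condition (2) yields $|r_{p^+}(v^\top H(p))|\le\rho_k/4$. Thus
$$r_{p^+}(w)=\frac{\rho(p^+)-r_{p^+}(v^\top H(p))}{\|h\|}>\frac{\rho_k/4}{2M\rho_k}=\frac1{8M}.$$
It follows that $r_{p^+}(\bar w)>1/(8M\kappa)=5M\Gamma$. Lemma 1(a) also gives $\|p^+-q\|\le2M\sum_{i\le k}\rho_i\le4M\Gamma$. By (1) and Cauchy–Schwarz,
$$r_q(\bar w)\ge r_{p^+}(\bar w)-\|p^+-q\|>M\Gamma\ge\Gamma .\qquad\square$$

*Proof of Theorem 1.* (i) At a restart, put $r=r_q(u)\ge\gamma$. By (1) and the anchor property,
$$\langle\bar p-q,u\rangle=r-r_{\bar p}(u)\ge3r/4 .$$
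Projection onto a convex set containing $\bar p$ does not increase the distance to $\bar p$. Hence
$$\|\Pi(q+ru)-\bar p\|^2\le\|q-\bar p\|^2-\tfrac32r^2+r^2\le\|q-\bar p\|^2-\gamma^2/2.\tag{4}$$
There are thus at most $2R^2/\gamma^2=3200J^2M^4\kappa^2R^2$ restarts. A restart changes only one factor, so no factor's distance increases.

(ii) After $k$ accepted steps of a run, $\rho\le2\kappa2^{-k}$. Each run therefore attempts at most $\lceil\log_2(2\kappa/\delta)\rceil$ steps. It evaluates $H$ once at its start and at most once per attempt.

(iii) The last run never fails. If it stops, it stops at a root. Otherwise, Lemma 1(a) shows that $\log p^k$ is uniformly Cauchy. In both cases the endpoint $p^*$ lies in $\mathcal M$, and
$$\|\log(p^*/p^k)\|_\infty\le\sum_{i\ge k}4M\kappa\cdot2\kappa2^{-i}=16M\kappa^22^{-k}.$$
In an infinite run, for each $v$ we have $|r_{p^k}(v^\top H(p^k))|\le\rho(p^k)\|v^\top H(p^k)\|\to0$. Continuity of $H$ gives $r_{p^*}(H(p^*))=0$. □

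## B Proof of Theorem 2

Condition on $X_1,\dots,X_n$ and the training sample, so that $\hat p$ and $H$ are fixed. Constants depend only on $(J,M,d,B,\sigma)$. Function classes carry the supremum norm.

Call a set *small* if it is bounded by a constant and its $\eta$-covering number is at most $\exp\{C\log^2(2/\eta)\}$ for all $0<\eta\le1$. Bounded subsets of $\mathbb R^d$ are small. Subsets, closures, finite unions, finite products and bounded Lipschitz images of small sets are small. We construct a fixed small class that contains every direction the algorithm can use in boundedly many runs.

**Step 1: iterates of one run.** Write the $k$th step of a run as $\epsilon_k^\top H(p^k)$, counting from $k=0$. If it lands in $\mathcal M$, whether or not it is accepted, Lemma 1(a) and Assumption 2(b) give
$$|\epsilon_k|\le E\,2^{-k},\qquad E=4M\kappa/\sigma .$$
Put $\Phi(p,\epsilon)=p[\epsilon^\top H(p)]$. Factor by factor,
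$$\partial_\epsilon\Phi=\Phi\cdot\Big(H(p)-\int H(p)\,\Phi\,d\nu\Big).$$
By Assumption 2(a), both $\Phi$ and $\partial_\epsilon\Phi$ are bounded and Lipschitz on $\mathcal M\times\{|\epsilon|\le E\}$.

For $\mathcal Q\subset\mathcal K$, let $\mathcal R(\mathcal Q)$ be the closure of the set of all terms of finite sequences in $\mathcal M$ with
$$p^0\in\mathcal Q,\qquad p^{k+1}=\Phi(p^k,\epsilon_k),\qquad|\epsilon_k|\le E2^{-k}.$$
We claim that $\mathcal R(\mathcal Q)$ is small whenever $\mathcal Q$ is.

Since $\Phi(p,0)=p$, each $p^k$ is within $C2^{-K}$ of $p^{\min(k,K)}$. Choose $K=O(\log(2/\eta))$ to make this at most $\eta/3$. For $k\le K$, the point $p^k$ is a $C^K$-Lipschitz function of $(p^0,\epsilon_0,\dots,\epsilon_{k-1})$ on the set of admissible arguments. Cover that set at radius $\eta'=\eta C^{-K}/3$, and note that $\log(2/\eta')=O(\log(2/\eta))$. The logarithm of the number of balls needed is
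$$O\big(\log^2(2/\eta')+Kd\log(2/\eta')\big)=O(\log^2(2/\eta)).$$
A union over $k\le K$ proves the claim.

**Step 2: restart directions.** Take $p\in\mathcal M$, a unit vector $\theta$ and $0<t\le E$ such that $\Phi(p,t\theta)\in\mathcal M$. Define
$$f=\frac{\Phi(p,t\theta)-p}t=\int_0^1\theta^\top\partial_\epsilon\Phi(p,st\theta)\,ds,$$
$$G(p,\theta,t)=\frac{H(\Phi(p,t\theta))-H(p)}t=\int_0^1\dot H(p+stf)[f]\,ds .$$
Here $\dot H$ is the Fréchet derivative, and the segment $p+stf$ lies in the convex set $\mathcal M$. The integral formulas show that $f$ and $G$ are bounded and Lipschitz in $(p,\theta,t)$, uniformly as $t\downarrow0$.

By Assumption 2(b), $|v(p)|\le\sigma^{-1}$ and $\|\epsilon^\top H(p)\|\ge\sigma|\epsilon|$. Hence $\bar w=\tilde v^\top G(p,\theta,t)$ for some $|\tilde v|\le\sigma^{-2}$. Let $\mathcal U(\mathcal Q)$ consist of the components of all directions
$$v^\top H(p),\quad \tilde v^\top G(p,\theta,t),\qquad\text{with } p\in\mathcal R(\mathcal Q),\ \ |v|\le\sigma^{-1},\ \ |\tilde v|\le\sigma^{-2}.$$
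This class is small whenever $\mathcal Q$ is. It contains the set $U$ of every failed run that starts in $\mathcal Q$.

**Step 3: successive runs.** The map $\Pi$ is $2$-Lipschitz in the supremum norm. Indeed, suppose that $\|f-f'\|_\infty\le\eta$ and that the shift $c$ normalizes the clipped $f$. By monotonicity and continuity, some shift in $[c-\eta,c+\eta]$ normalizes the clipped $f'$.

Set $\mathcal Q_0=\{\hat p\}$ and
$$\mathcal Q_{l+1}=\{\Pi(q+ru):\ q\in\mathcal Q_l,\ u\in\mathcal U(\mathcal Q_l),\ |r|\le2\|u\|_\infty\}.$$
By induction, $\mathcal Q_l$ is small and contains the starting point after $l$ restarts. Put $N_0=\lfloor2M^2/\gamma^2\rfloor$, which is a constant. Then $\mathcal U=\bigcup_{l\le N_0}\mathcal U(\mathcal Q_l)$ is small. It is fixed under our conditioning and does not depend on $\delta$.

**Step 4: concentration.** Because each $W_j$ contains $X$, the residual $r_{p_0}(u)$ is an average of $n$ conditionally independent, mean-zero terms bounded by $2\|u\|_\infty$. Hoeffding's inequality gives
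$$\Pr\{\sqrt n\,|r_{p_0}(u)|>x\}\le2\exp\{-x^2/(8\|u\|_\infty^2)\}.\tag{5}$$
Put $\xi=\sup_{u\in\mathcal U}|r_{p_0}(u)|$. Apply (5) with threshold $\gamma/8$ on a $\gamma/16$-net of $\mathcal U$, and use (1) between net points. This yields
$$\Pr\{\xi>\gamma/4\}\le Ce^{-cn}.$$

On the event $\xi\le\gamma/4$, inequality (4) holds with $\bar p=p_0$ at each of the first $N_0+1$ restarts that occur. Since $\|\hat p-p_0\|\le M$, they cannot all occur. Every selected direction therefore lies in $\mathcal U$, and $p_0$ is an anchor. □

We record one more consequence. By (5) and linearity, $\sqrt n\,r_{p_0}$ has sub-Gaussian increments for the metric $2\|\cdot\|_\infty$, and it vanishes at $0\in\mathcal U$. Dudley's inequality [14, Corollary 2.2.8] bounds the expected supremum of such a process by a constant times the integral of the square root of the log-covering number. That integral is bounded for a small class, so
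$$E\,\xi\le Cn^{-1/2}.\tag{6}$$

## C Proof of Theorem 3 and Corollary 1

Work on the event $\xi\le\gamma/4$. Put $K_j(p)=\langle p_{0,j},\log(p_{0,j}/p_j)\rangle$. For $s,t\in[1/M,M]$, Taylor's theorem gives
$$\frac{\max\{(s-t)^2,(\log s-\log t)^2\}}{2M}\le s\log\frac st-s+t\le\frac M2(s-t)^2.\tag{7}$$

Consider the $k$th step $h$ of the last run. Each direction in $H$ is supported on one factor, so $h_j\in V(p^k)$. Exactness gives $r_{p^{k+1}}(h_j)=0$, and the definition of $\mathcal U$ gives $|r_{p_0}(h_j)|\le\xi\|h_j\|$. By (1) and (7),
$$\begin{aligned}K_j(p^k)-K_j(p^{k+1})&=\big\langle p_j^{k+1},\log(p_j^{k+1}/p_j^k)\big\rangle+\big\langle p_{0,j}-p^{k+1}_j,h_j\big\rangle\\&\ge\frac{\|h_j\|^2}{2M}-\xi\|h_j\|\\&\ge-\min\{M\xi^2/2,\ 4M\kappa\,\xi\,2^{-k}\}.\end{aligned}$$
Use the first entry of the minimum for $k<\log_2(2+1/\xi)$ and the second afterwards. If $q$ is the start of the last run, summing gives
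$$K_j(p^*)\le K_j(q)+C\xi^2\log(2+1/\xi).$$
By (7) and Theorem 1(i),
$$\|p_j^*-p_{0,j}\|^2\le M^2\|\hat p_j-p_{0,j}\|^2+C\xi^2\log(2+1/\xi).$$
Together with (6), this proves Theorem 3.

In Example 3, the root satisfies $\mathbb P_n[m^*(A-g^*)]=\mathbb P_n[g^*(Y-m^*)]=0$. Expanding,
$$\Psi(p^*)-\mathbb P_n[g_0m_0]=\mathbb P_n[m^*(A-g_0)]+\mathbb P_n[g^*(Y-m_0)]-\mathbb P_n[(g^*-g_0)(m^*-m_0)].$$
The first two terms are the coordinates of $2r_{p_0}(H(p^*))$, so they are $O(\xi)$. The last is $O_P(e_1e_2)$ by Cauchy–Schwarz and Theorem 3. Finally, $\mathbb P_n[g_0m_0]-\psi_0=O_P(n^{-1/2})$. □

## D Proof of Theorem 4

**The instances.** Take constant $W_j$, signs $Z_j\in\{-1,1\}$, uniform $\nu_j$ and $M=4$. A factor with mean $m$ has density $1+mz$. The sets $\mathcal K$ and $\mathcal M$ correspond to $|m|\le1/2$ and $|m|\le3/4$. Fluctuating along $tz$ sends $m$ to $\tanh(\operatorname{artanh}m+t)$.

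Let $d\in\{1,2\}$ and $J=d+1$. Write $a$ for the first mean and $b$ for the vector of the other means, viewed as a complex number when $d=2$. Their sample versions are $\hat a$ and $\hat b$. Fix a smooth positive function $\chi$ on $[-1,1]$ with $\chi(a)=a$ for $a\ge1/5$, and define
$$\Psi=\chi(a)^{\zeta-1}\,b .$$
For $d=1$, take $\zeta=2$ and $\omega=1$. For $d=2$, take $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\operatorname{Re}\zeta=\omega/2$. In both cases,
$$|1-\omega\zeta|=1,\qquad1\le|\zeta|\le2 .$$
The IF map is $H_j=(\partial\Psi/\partial m_j)\,z$. It is smooth, and the derivative of $\Psi$ in $b$ is multiplication by a number bounded away from zero. So Assumption 2(a,b) holds with absolute constants.

**One update.** Suppose that $a\in[1/4,1/2]$ and $|b|,|\hat b|\le3s$, where $s$ and $|\hat a|$ are below a small absolute constant. All implied constants below are absolute. Put
$$\theta=(\zeta-1)b/a,\qquad y=\hat b-\zeta b .$$
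The space $V(p)$ consists of the directions whose coefficients of $z$ are $(e\cdot\theta,\,e)$, with $e\in\mathbb R^d$ and $\cdot$ the Euclidean inner product. At a point with means $(a',b')$, such a direction has residual
$$J^{-1}e\cdot\{\hat b-b'+\theta(\hat a-a')\}.\tag{8}$$
Its norm is comparable to $|e|$, so $\rho(p)\asymp|y+\theta\hat a|=O(s)$. By Lemma 1(b), the exact step exists and has $e=O(s)$. It leads to $a'=a+O(s^2)$ and $b'=b+e+O(s^3)$. Exactness makes the bracket in (8) vanish, which gives
$$e=y+O(s|\hat a|+s^3).$$
The damped update uses $\omega e$. It changes $b$ by $\omega e+O(\omega s^3)$, because the derivative of $\tanh$ is $1+O(s^2)$ on the relevant interval. Therefore
$$a^+=a+O(\omega s^2),\qquad y^+=(1-\omega\zeta)\,y+O\big(\omega s(|\hat a|+s^2)\big).\tag{9}$$

**Many updates.** Start at $a=3/8$ with $s:=|y|\ge|\hat b|$ and $s>0$. As long as $|y|\le2s$, we have $|b|=|\hat b-y|/|\zeta|\le3s$. Since $|1-\omega\zeta|=1$, induction on (9) gives $a\in[1/4,1/2]$ and $s/2\le|y|\le2s$ for all
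$$k\le\frac{c_1}{\omega(|\hat a|+s^2)}.\tag{10}$$
For these $k$ we have $\rho(p^k)\ge c_2s$. Here $c_1,c_2>0$ are absolute.

For (i), let $d=1$, let $Z_1,Z_2$ be independent uniform signs, and start at $(a,b)=(3/8,0)$. Then $s=|\hat b|$. By the central limit theorem there is $L$ such that, for large $n$, with probability at least $1-\eta$,
$$|\hat a|\le L/\sqrt n,\qquad 1/(L\sqrt n)\le|\hat b|\le L/\sqrt n .$$
On this event $c_2s>\delta_n$ for large $n$, and the right side of (10) is at least $c_\eta\sqrt n$.

For (ii) and (iii), take two observations, one with all signs positive and one with all signs negative. Then $\hat a=\hat b=0$. Choose the initial $b$ so that $s=2\delta/c_2$, and apply (10). □

## E Proof of Theorem 5

**The instance.** Let $W=X\in\{1,\dots,S\}$ and $Z\in\{-1,1\}$, with uniform $\nu$ and $p(z\mid x)=1+m_xz$. Take four observations in each stratum. Their mean is $1/2$ for $x\le T$ and $0$ otherwise. The empirical frequencies lie in $\mathcal K$. From the initial estimate $m=0$, their distance is $R=\frac12\sqrt{T/S}$.

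Fix smooth nondecreasing functions $\alpha$ and $\beta$ as follows:

- $\alpha=0$ on $(-\infty,0]$ and $\alpha=1$ on $[1/8,\infty)$;
- $\beta(t)=1+t$ for $t\le1/8$, and $\beta$ is constant on $[1/4,\infty)$.

Put $\beta_x=\beta$ for $x<T$ and $\beta_T(t)=1+t$. With the convention $m_0=1$, define
$$\Psi(p)=F(m)=\sum_{x=1}^T\alpha(m_{x-1})\,\beta_x(m_x).$$
Then $H(p)(x,z)=S\,\partial_xF(m)\,z$. We have $\partial_xF=0$ for $x>T$, $\partial_TF=\alpha(m_{T-1})$, and
$$\partial_xF=\alpha(m_{x-1})\beta'(m_x)+\alpha'(m_x)\beta_{x+1}(m_{x+1})\qquad(x<T).\tag{11}$$
All these terms are nonnegative on $\mathcal M$.

**The condition number.** Let $x$ be the first index below $T$ with $m_x\le1/8$, or $x=T$ if there is none. Then $\partial_xF\ge1$, so $|\nabla F|\ge1$ throughout $\mathcal M$. Moreover,
$$\|H\|=\sqrt S\,|\nabla F|,\qquad\|H\|_\infty\le\sqrt S\,\|H\| .$$
The Hessian of $F$ is tridiagonal with uniformly bounded entries. So $\nabla F$ is $C_0$-Lipschitz for an absolute $C_0\ge1$. Since $\tanh$ is $1$-Lipschitz, a fluctuation $h$ moves $m$ by at most $\sqrt S\,\|h\|$ in Euclidean norm. Hence, if $p[h]\in\mathcal M$,
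$$\|H(p[h])-H(p)\|\le C_0S\|h\|\le C_0\sqrt S\,\|h\|\,\|H(p[h])\| .$$
Assumption 1 holds with $\kappa=C_0\sqrt S$.

**One stratum per evaluation.** If $m_x=0$ for all $x>k$, then $\partial_xF=0$ for all $x>k+1$, because $\alpha(0)=\alpha'(0)=0$. By induction, an IF-driven method has $m^{(k)}_x=0$ for all $x>k$.

For $k\le T-2$ we thus have $m^{(k)}_{T-1}=0$, and so $\partial_TF=0$. By (11), any other nonzero derivative $\partial_xF$ requires $m_x<1/4$. At $p=p^{(k)}$, therefore,
$$r_p(H(p))=\sum_{x<T}\partial_xF\,\big(\tfrac12-m_x\big)\ge\tfrac14\sum_x\partial_xF\ge\tfrac14|\nabla F| .$$
Dividing by $\|H(p)\|=\sqrt S\,|\nabla F|$ gives $\rho(p^{(k)})\ge1/(4\sqrt S)$. □
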